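# A Short Convergence Proof for the Inertial Newton Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Castera, Bolte, Févotte and Pauwels for their stochastic inertial Newton algorithm. The setting is theirs: a finite sum of tame locally Lipschitz losses, bounded iterates, bounded martingale noise such as mini-batch noise, and nonsummable stepsizes of order $o(1/\log k)$. Almost surely, the loss values converge and all accumulation points are $D$-critical. The proof uses no differential inclusion, no stratification and no nonsmooth chain rule along trajectories. These tools are replaced by a first-order expansion at a single accumulation point and one quadratic inequality.

## 1 Introduction

Castera, Bolte, Févotte and Pauwels [9] introduced the inertial Newton algorithm INDIAN, renamed INNA in their extended paper [10], and proved that its bounded runs approach the critical set of a tame nonsmooth loss. Their proof identifies a limiting differential inclusion and studies its solutions. We show that this detour can be avoided. It is enough to compare the iterates with one of their own accumulation points over a short time.

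**Setting.** The loss is $\mathcal J=\sum_{n=1}^N\mathcal J_n$, with each $\mathcal J_n:\mathbb R^P\to\mathbb R$ locally Lipschitz. In deep learning, $\mathcal J_n$ is the error of the network on the $n$-th sample. Subgradients are computed term by term, so they belong to
$$D\mathcal J(\theta)=\sum_{n=1}^N\partial\mathcal J_n(\theta),$$
where $\partial$ is the Clarke subdifferential. A point $\theta$ is *$D$-critical* if $0\in D\mathcal J(\theta)$. We write $S$ for the set of these points.

**The algorithm.** Fix $\alpha,\beta>0$ and $(\theta_0,\psi_0)\in\mathbb R^P\times\mathbb R^P$. With the abbreviation $p_k=(\alpha-\frac1\beta)\theta_k+\frac1\beta\psi_k$, the general stochastic algorithm [9, (4)] reads
$$\begin{cases}\theta_{k+1}=\theta_k-\gamma_k\,(p_k+\beta w_k-\xi_k),\\ \psi_{k+1}=\psi_k-\gamma_k\,p_k,\end{cases}\qquad w_k\in D\mathcal J(\theta_k).\tag{1}$$
Here $\gamma_k$ is the stepsize and $\xi_k$ is the noise. We use the energy
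$$E_k=c\,\mathcal J(\theta_k)+\tfrac12\|p_k\|^2,\qquad c=1+\alpha\beta,\tag{2}$$
which comes from the Lyapunov analysis in [1, 10].

**Earlier work.** The proof in [10] combines three tools:

- a chain rule along absolutely continuous curves [13];
- a nonsmooth Sard theorem [7], which like the chain rule rests on Whitney stratification;
- the theory of perturbed differential inclusions and their chain transitive sets [4].

Davis, Drusvyatskiy, Kakade and Lee [13] replace chain transitivity by a direct argument, but still need convergence to solutions of the inclusion, and the chain rule. Conservative fields [8] and later analyses of momentum methods [21, 22] also go through an inclusion. So does the closed-measure approach [5], which describes the essential accumulation points.

Our argument is closer to an older line of work. Norkin [19] studied functions satisfying the one-point expansion (3) below, and it was used to analyze generalized gradient methods in [16, 18]. The level-crossing argument that ends our proof goes back to Nurminskii [20]; see also [13, Section 3.3]. Bolte, Daniilidis and Lewis [6] proved that tame locally Lipschitz functions are semismooth, which gives the expansion. Our proof of it follows the curve argument of [6] and [12, Theorem 3.2]. The finiteness of the set of $D$-critical values is in [10], and the noise estimate is classical [3, 4].

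The step we have not found elsewhere is Lemma 3. It makes the one-point expansion work for the inertial system (1), whose direction is not a subgradient of the energy. The known ingredients just listed are all proved below, in a few lines each.

## 2 Convergence guarantees for tame losses

**Tameness.** Fix an o-minimal structure on $(\mathbb R,+,\cdot)$ and call its definable sets and maps *tame*. Sets described by first-order formulas in tame objects are tame, and tame subsets of $\mathbb R$ are finite unions of points and intervals. Beyond this definition we need two textbook facts [14, 15].

- **(T1) Definable choice.** If $A\subset\mathbb R\times\mathbb R^P$ is tame, there is a tame map $x$, defined on the projection of $A$ to $\mathbb R$, such that $(t,x(t))\in A$.
- **(T2) Monotonicity.** If $h:(a,b)\to\mathbb R$ is tame, then removing finitely many points from $(a,b)$ leaves intervals on each of which $h$ is $C^1$ and monotone.

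**Nonsmoothness.** For a locally Lipschitz $F$, the set $\partial F(\theta)$ is the convex hull of the limits of $\nabla F(x_i)$, taken over sequences $x_i\to\theta$ of differentiability points. The map $\partial F$ has nonempty compact convex values, is bounded on bounded sets and is upper semicontinuous [11]. The finite sum $D\mathcal J$ inherits these properties. If every $\mathcal J_n$ is tame, then so is the graph of $D\mathcal J$, because Carathéodory's theorem expresses convex hulls by a first-order formula.

**Convergence result.**

**Assumption 1 (Stepsizes).** *The deterministic sequence $(\gamma_k)$ satisfies $\gamma_k>0$, $\sum_k\gamma_k=+\infty$ and $\gamma_k\log k\to0$.*

**Assumption 2 (Noise).** *For some filtration $(\mathcal F_k)$ and some constant $M>0$, each $\xi_k$ is $\mathcal F_{k+1}$-measurable, $\mathbb E[\xi_k\mid\mathcal F_k]=0$, and $\|\xi_k\|\le M$ almost surely.*

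**Theorem 1 (Castera, Bolte, Févotte and Pauwels).** *Let each $\mathcal J_n$ be tame and locally Lipschitz, and let Assumptions 1 and 2 hold. Suppose that the sequence $(\theta_k,\psi_k)$ generated by (1) is almost surely bounded. Then, almost surely, every accumulation point $\bar\theta$ of $(\theta_k)$ satisfies $0\in D\mathcal J(\bar\theta)$, and $(\mathcal J(\theta_k))$ converges.*

**Remarks.** (a) [Proof outline:] Suppose that the energy does not drop shortly after the iterates pass near a point $(\bar\theta,\bar p)$. We show that the speed $\sigma$ at which $\theta_k$ leaves $\bar\theta$ satisfies $\alpha\beta\sigma^2+(\sigma-\|\bar p\|)^2\le0$, so the point is an equilibrium. Hence the energy cannot keep climbing through a noncritical level. Since there are finitely many critical levels, it converges.

(b) [Hypotheses:] The short paper [9] leaves implicit that the summands are tame and that the noise is bounded. Both conditions are explicit in [10, Sections 3.1 and 3.2], so Theorem 1 is the full result. Appendix A checks that mini-batch sampling is covered, and shows that the statement is false if either condition is simply dropped.

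## 3 Proof of Theorem 1

**What tameness provides.** Tameness is used only in the following lemma.

**Lemma 1.** *(i) For every $\bar\theta$, as $\theta\to\bar\theta$,*
$$\sup_{w\in D\mathcal J(\theta)}\big|\mathcal J(\theta)-\mathcal J(\bar\theta)-\langle w,\theta-\bar\theta\rangle\big|=o(\|\theta-\bar\theta\|).\tag{3}$$
*(ii) The set $\mathcal J(S)$ is finite.*

*Proof.* (i) The estimate is additive, so it suffices to treat one summand $F$ and its subdifferential $\partial F$. We may assume $\bar\theta=0$ and $F(0)=0$. Fix $\varepsilon>0$. Call $x$ *bad* if $F$ is differentiable at $x$ and
$$|F(x)-\langle\nabla F(x),x\rangle|>\varepsilon\|x\|.$$
It is enough to find an open ball around $0$ with no bad point, because the opposite inequality then passes to limits of gradients and to their convex combinations.

If there is no such ball, the norms of the bad points form a tame set accumulating at $0$, which therefore contains an interval $(0,\delta)$. By (T1) there is a tame curve $x(t)$ of bad points with $\|x(t)\|=t$.

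Let $h$ be either $F\circ x$ or a coordinate of $x$, so that $h(t)=O(t)$. By (T2), applied to $h$ and then to $h'$, the derivative $h'(t)$ exists for small $t$ and has a limit in $[-\infty,+\infty]$ as $t\downarrow0$. By l'Hôpital's rule, $h(t)/t$ has the same limit, which is thus finite. Hence $h-th'=o(t)$. Since $F$ is differentiable at $x(t)$ and its gradient is locally bounded,
$$F(x)-\langle\nabla F(x),x\rangle=\big[F(x)-t\,(F\circ x)'\big]+\langle\nabla F(x),\,tx'-x\rangle=o(t).$$
This contradicts the badness of $x(t)$.

(ii) If the tame set $\mathcal J(S)$ is infinite, it contains an open interval. On this interval (T1) gives a tame curve $x(t)\in S$ with $\mathcal J(x(t))=t$. By (T2), the curve is differentiable at some $s$. Applying (3) at $x(s)$ with $w=0\in D\mathcal J(x(t))$ gives $|t-s|=o(|t-s|)$ as $t\to s$, which is absurd. ∎

**Removing the noise.** For $t\in[0,1]$, let $m(k,t)$ be the largest $m\ge k$ such that $\gamma_k+\dots+\gamma_{m-1}\le t$. For any sequence $(a_k)$, define the step function $a^k(t)=a_{m(k,t)}$. This is the value of the sequence a time $t$ after step $k$.

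**Lemma 2.** *Almost surely, as $k\to\infty$ and uniformly in $t\in[0,1]$,*
$$\theta^k(t)-\theta_k+\int_0^t(p^k+\beta w^k)\to0,\qquad \psi^k(t)-\psi_k+\int_0^tp^k\to0.\tag{4}$$

*Proof.* Put $\bar\gamma_k=\sup_{i\ge k}\gamma_i$, so that $\bar\gamma_k\log k\to0$. The sequences $(p_k)$ and $(w_k)$ are almost surely bounded. Summing (1) shows that the two expressions in (4) equal $\sum_{i=k}^{m(k,t)-1}\gamma_i\xi_i+O(\bar\gamma_k)$ and $O(\bar\gamma_k)$. The $O(\bar\gamma_k)$ terms come from the last, incomplete step.

We use the maximal Azuma–Hoeffding inequality [2, 17]: real martingale differences with $|X_i|\le b_i$ satisfy
$$\mathbb P\Big(\max_m|X_1+\dots+X_m|\ge\varepsilon\Big)\le2\exp\Big(-\frac{\varepsilon^2}{2\sum_i b_i^2}\Big).$$
Here $\sum_{i=k}^{m(k,1)-1}\gamma_i^2\le\bar\gamma_k$. So the probability that a given coordinate of the noise sum reaches $\varepsilon$ in absolute value, for some $t\in[0,1]$, is at most $2\exp(-\varepsilon^2/(2M^2\bar\gamma_k))$. This is at most $2k^{-2}$ for large $k$. The Borel–Cantelli lemma, applied with $\varepsilon=1,\frac12,\frac13,\dots$, concludes the proof. ∎

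From now on we fix a bounded realization satisfying (4), and the argument is deterministic. Since $\mathcal J$ is Lipschitz on bounded sets, (4) provides a constant $L\ge\sup_k\|p_k+\beta w_k\|$ and a sequence $\delta_k\to0$ such that
$$\|\theta^k(t)-\theta_k\|+\|p^k(t)-p_k\|+|E^k(t)-E_k|\le Lt+\delta_k\qquad(0\le t\le1).\tag{5}$$
Taking $t=\gamma_k$ shows that $E_{k+1}-E_k\to0$.

**The key step.**

**Lemma 3 (No descent implies equilibrium).** *Let $K$ be an infinite set of indices along which $(\theta_k,p_k)\to(\bar\theta,\bar p)$, and put $\bar E=c\mathcal J(\bar\theta)+\frac12\|\bar p\|^2$. Suppose that, for some $T\in(0,1]$,*
$$\liminf_{k\in K}E^k(t)\ge\bar E\qquad\text{for all }t\in[0,T].\tag{6}$$
*Then $\bar p=0$ and $0\in D\mathcal J(\bar\theta)$.*

*Proof.* All limits in $k$ are taken along $K$. Define
$$y^k(t)=-\int_0^t(p^k+\beta w^k),\qquad r(t)=\limsup_k\|y^k(t)\|,\qquad\sigma=\limsup_{t\downarrow0}\frac{r(t)}t.$$
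The function $y^k$ is piecewise affine, with right derivative $\dot y^k=-(p^k+\beta w^k)$. In particular $\|y^k(t)\|\le Lt$ and $\sigma\le L$.

Write $A\approx B$ when $\limsup_k\|A^k(t)-B^k(t)\|=o(t)$ as $t\downarrow0$. We drop the index $k$ and the argument $t$ in such relations. By (5), $\limsup_k\|\theta^k(t)-\bar\theta\|$ and $\limsup_k\|p^k(t)-\bar p\|$ are at most $Lt$.

*Step 1: expanding the energy.* Recall that $\beta p_k=(c-2)\theta_k+\psi_k$. Thus (4) gives
$$\theta-\bar\theta\approx y,\qquad\beta(p-\bar p)\approx(c-2)\,y-t\bar p.$$
Since $w^k(t)\in D\mathcal J(\theta^k(t))$, the expansion (3) gives $\mathcal J(\theta)-\mathcal J(\bar\theta)\approx\langle w,y\rangle$. Discarding terms of order $t^2$, we also have
$$\tfrac12\|p\|^2-\tfrac12\|\bar p\|^2\approx\langle\bar p,p-\bar p\rangle,\qquad\langle\dot y,y\rangle\approx-\langle\bar p+\beta w,y\rangle.$$
Consequently,
$$\begin{aligned}\beta(E-\bar E)&\approx c\beta\langle w,y\rangle+(c-2)\langle\bar p,y\rangle-t\|\bar p\|^2\\&\approx-c\langle\dot y,y\rangle-2\langle\bar p,y\rangle-t\|\bar p\|^2.\end{aligned}\tag{7}$$

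*Step 2: the quadratic inequality.* Combine (7) with (6), the Cauchy–Schwarz inequality and $r(t)\le\sigma t+o(t)$. This yields
$$\limsup_k\,c\,\langle\dot y^k(t),y^k(t)\rangle\le\big(2\sigma\|\bar p\|-\|\bar p\|^2\big)\,t+o(t).$$
The functions $\langle\dot y^k,y^k\rangle$ are uniformly bounded, and their integral over $[0,t]$ is $\frac12\|y^k(t)\|^2$. Integrating, with Fatou's lemma for upper limits, we obtain
$$c\,r(t)^2\le\big(2\sigma\|\bar p\|-\|\bar p\|^2\big)\,t^2+o(t^2).$$
Divide by $t^2$ and take the upper limit as $t\downarrow0$. Then $c\sigma^2\le2\sigma\|\bar p\|-\|\bar p\|^2$, that is,
$$\alpha\beta\,\sigma^2+(\sigma-\|\bar p\|)^2\le0.$$
Hence $\sigma=0$ and $\bar p=0$.

*Step 3: criticality.* Let $\varepsilon>0$ and consider the average
$$\frac1t\int_0^tw^k=-\frac{y^k(t)}{\beta t}-\frac1{\beta t}\int_0^tp^k.$$
Take $t$ small and then $k$ large. The right side has norm at most $\varepsilon$, by (5) and $\sigma=\|\bar p\|=0$. By (5) and upper semicontinuity, all values of $w^k$ on $[0,t]$ lie in the closed $\varepsilon$-neighborhood of $D\mathcal J(\bar\theta)$. This neighborhood is convex, so it contains the left side. Thus $\operatorname{dist}(0,D\mathcal J(\bar\theta))\le2\varepsilon$ for every $\varepsilon>0$, and $0\in D\mathcal J(\bar\theta)$. ∎

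**End of the proof.** Suppose that the bounded sequence $(E_k)$ does not converge. By Lemma 1(ii), we can choose
$$\liminf_kE_k<\ell<\ell'<\limsup_kE_k,\qquad\ell\notin c\,\mathcal J(S).$$
Let $K$ be the set of indices $k$ such that $E_{k-1}\le\ell$ and the sequence $E_k,E_{k+1},\dots$ stays above $\ell$ until it exceeds $\ell'$. Every passage from below $\ell$ to above $\ell'$ contains such an index, so $K$ is infinite. Since the increments of $(E_k)$ vanish, $E_k\to\ell$ along $K$. After thinning $K$, we may also assume that $(\theta_k,p_k)$ converges along $K$ to some $(\bar\theta,\bar p)$.

Choose $T\in(0,1]$ with $LT<\ell'-\ell$. For large $k\in K$, (5) gives $E^k<\ell'$ on $[0,T]$. By the definition of $K$, it follows that $E^k>\ell$ on $[0,T]$. So (6) holds with $\bar E=\ell$. Lemma 3 gives $\bar p=0$ and $\bar\theta\in S$, whence $\ell=c\mathcal J(\bar\theta)\in c\,\mathcal J(S)$. This is a contradiction.

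Therefore $(E_k)$ converges, and (6) holds along every convergent subsequence of $(\theta_k,p_k)$. By Lemma 3 and boundedness, $p_k\to0$ and every accumulation point of $(\theta_k)$ is $D$-critical. Finally, $\mathcal J(\theta_k)=(E_k-\frac12\|p_k\|^2)/c$ converges. ∎

## A Details on the Hypotheses of Section 2

**Mini-batches are covered.** The practical algorithm uses $\beta v_k$ in place of $\beta w_k-\xi_k$, where $v_k\in\sum_{n\in\mathcal B_k}\partial\mathcal J_n(\theta_k)$. The batch $\mathcal B_k$ is drawn uniformly and independently of the past $\mathcal F_k$, so it contains each index with the same probability $q>0$. As in [9], suppose that the iterates are bounded by a deterministic constant. Then so are the $v_k$.

Put $w_k=\mathbb E[v_k\mid\mathcal F_k]$ and $\xi_k=\beta(w_k-v_k)$. Assumption 2 holds. For each fixed vector $e$, almost surely,
$$\langle w_k,e\rangle\le q\sum_{n=1}^N\max_{v\in\partial\mathcal J_n(\theta_k)}\langle v,e\rangle=q\max_{v\in D\mathcal J(\theta_k)}\langle v,e\rangle.$$
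Letting $e$ range over a countable dense set and using convexity gives $w_k\in qD\mathcal J(\theta_k)$ almost surely. So Theorem 1 applies to $q\mathcal J$, which has the same $D$-critical points as $\mathcal J$.

In the next two examples, take $P=1$, $\alpha=\beta=1$, $\gamma_k=1/(k+1)$ and $\theta_0=\psi_0=0$. Then $\psi_k=p_k=0$ for all $k$.

**Arbitrary martingale noise is not enough.** Let $N=1$ and $\mathcal J(\theta)=\theta^2/2$. Set $\gamma_k\xi_k=s_k\mathbf 1_{\{|\theta_k|\le1\}}$, where the $s_k$ are independent fair signs. Then $(\xi_k)$ is a martingale difference sequence, and $\theta_{k+1}=(1-\gamma_k)\theta_k+\gamma_k\xi_k$ stays in $[-2,2]$. If $\theta_k\to0$, then $|\theta_{k+1}|\to1$, which is impossible. Hence there is a nonzero accumulation point, and it is not critical.

**Tameness of the sum alone is not enough.** There is a Lipschitz function $h:\mathbb R\to\mathbb R$ with $\partial h\equiv[-1,1]$; see the references in [13, Section 1]. Take $\mathcal J_1=h$, $\mathcal J_2(\theta)=\theta-h(\theta)$ and $\xi_k=0$. Then $\mathcal J(\theta)=\theta$ is tame, while $D\mathcal J\equiv[-1,3]$. Choosing $w_k=\pm1$ suitably, the iterates $\theta_{k+1}=\theta_k-\gamma_kw_k$ stay bounded and cross $[0,1]$ back and forth forever. Thus $(\mathcal J(\theta_k))$ does not converge.
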